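\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathscr{A}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\W}{\mathcal{W}}

\title{The Exact Range of Comparison for an HJB Equation\\ Driven by One Brownian Motion in a Slab}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Houdr\'e obtained a comparison principle, under polynomial growth, for an exit time problem in which one Brownian motion drives three states. We determine how much growth can be allowed. Let $r$ be the size of the state in logarithmic coordinates, and suppose that for one control value the relative volatility of the payoff is uniformly $\alpha$-H\"older in time. Comparison holds if the subsolution is below $Ke^{rh_1(r)}$ and the supersolution is above $-Ke^{rh_2(r)}$, where $h_1,h_2$ are positive and nondecreasing and
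\[
\int^\infty h_1(r)^{-\frac{1-\alpha}{1+\alpha}}\,dr=\int^\infty h_2(r)^{-1}\,dr=\infty .
\]
Examples with smooth coefficients show that neither test can be weakened. If the payoff diffuses at its barrier, and three volatility vectors are uniformly independent and Lipschitz in time, the viscosity solution is unique with no growth or sign condition. Without this last hypothesis there can be a continuum of solutions as soon as the second test fails.
\end{abstract}

\section{Introduction}

On an unbounded domain, a parabolic equation usually determines its solution only within a growth class. Gong and Houdr\'e~\cite{GH} studied a management model with three states: a payoff $P$, a Girsanov density $Z$, and a project quality $\Theta$. Their comparison principle for the Hamilton-Jacobi-Bellman (HJB) equation of this model assumes polynomial growth~\cite[Theorem 5.1]{GH}. We ask how far that assumption can be relaxed.

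The answer rests on two features of the model. All three states are driven by the same Brownian motion, and the problem stops when $\Theta$ leaves a bounded interval. Until then the Brownian motion stays bounded, so the other states can travel far only if their volatilities oscillate in step with it. A controller can produce such oscillations by switching. Under a fixed control they must come from the time dependence of the coefficients. Supersolutions are sensitive to the first mechanism, and subsolutions only to the second.

As a result, the admissible growth of a subsolution depends on the \emph{time regularity} of the volatility. If the relative volatility of $P$ is uniformly $\alpha$-H\"older in time for one control value, then Tychonoff's class $\exp(Kr^2)$, in logarithmic coordinates, is replaced by
\[
\exp\big(Kr^{2/(1-\alpha)}\big).
\]
For $\alpha=1$ there is no restriction at all. We find the exact integral test on each side and construct examples beyond each test. The example for subsolutions violates comparison, and the example for supersolutions also violates uniqueness.

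Uniqueness can hold far beyond the range of comparison. Suppose that $P$ diffuses at its barrier, and that three controls have volatility vectors which are uniformly independent and Lipschitz in time. Then the equation has exactly one continuous viscosity solution, although comparison fails for rapidly growing supersolutions. The main difficulty here is that every diffusion matrix has rank one. We prove a Harnack inequality up to the boundary by an argument that makes use of this degeneracy.

Section~\ref{sec:survey} reviews earlier work, and Section~\ref{sec:setting} describes the equation. Section~\ref{sec:comp} proves the comparison principle and the optimality of the test for subsolutions. Section~\ref{sec:uniq} proves uniqueness without growth conditions. Section~\ref{sec:nonuniq} constructs a model with a continuum of solutions.

\section{A Short Survey of Earlier Work}\label{sec:survey}

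Tychonoff~\cite{Ty} proved uniqueness for the heat equation in the class $\exp(K|y|^2)$ and showed that some restriction is needed. T\"acklind~\cite{Ta} showed that $\exp(|y|h(|y|))$, with $h$ nondecreasing, is a uniqueness class exactly when $\int^\infty dr/h(r)=\infty$. Widder~\cite{Wi} replaced the growth condition by a sign condition. Confining one variable of the heat equation to an interval does not enlarge T\"acklind's class, as separation of variables shows.

For degenerate equations with Lipschitz coefficients, Barles, Buckdahn and Pardoux~\cite{BBP} proved uniqueness of viscosity solutions in the class $\exp(K\log^2|x|)$. Buckdahn and Li~\cite{BL} used the same class for Isaacs equations. This is Tychonoff's class in logarithmic coordinates, and it already contains the polynomials. Lin~\cite{Li} proved a Tychonoff theorem for the $G$-heat equation, and Da Lio and Ley~\cite{DL} treated unbounded controls. The case $\alpha=0$ of our comparison theorem is the classical T\"acklind argument. To our knowledge, the dependence on $\alpha$ and the results of Sections~\ref{sec:uniq} and~\ref{sec:nonuniq} are new.

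Several of our tools are borrowed. Removing a scalar noise by the flow of its vector field is due to Doss~\cite{Do} and Sussmann~\cite{Su}. Colombini, De Giorgi and Spagnolo~\cite{CDS}, working on hyperbolic equations, mollified a H\"older coefficient at a scale tied to the frequency and proved optimality with blocks of oscillations. Our H\"older estimate follows the method of Ishii and Lions~\cite{IL}, with a test function adapted to rank one. The moving barrier is that of Krylov and Safonov~\cite{KS}. The passage from an oscillation estimate to a Harnack inequality is as in Luiro, Parviainen and Saksman~\cite{LPS}. For related degenerate operators, built from eigenvalues of the Hessian, see~\cite{BER,FV}.

\section{Setting and Preliminary Results}\label{sec:setting}

\subsection{The Model and Its HJB Equation}

The control $u=(\xi,\ell,\mathsf c)$ takes values in $\mathscr U=[0,\mathscr N]\times[0,\mathscr L]\times[0,\mathscr C]$. Put $g(u):=A\xi^{\beta_1}\ell^{\beta_2}-\mathsf c$. In $\mathscr O:=(R,\infty)\times(0,\infty)\times(-H,H)$ the states of~\cite{GH} satisfy
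\begin{align*}
dP_t&=b(t,P_t,U_t)\,dt+\Sigma(t,P_t,U_t)\,dW_t,\\
dZ_t&=-\varrho^{-1}Z_t\big(\Theta_t+g(U_t)\big)\,dW_t,\\
d\Theta_t&=\vartheta(t)\,dt+\sigma(t)\,dW_t .
\end{align*}
One minimizes $\mathbb E(\int_s^\tau\kappa\ell_t^\gamma Z_t\,dt-P_\tau Z_\tau)$, where $\tau$ is the smaller of $T$ and the exit time from $\mathscr O$. All the constants of the model are positive. The following assumption is always in force.

\begin{assumption}\label{as:coef}
The functions $b,\Sigma$ are continuous on $[0,T]\times[R,\infty)\times\mathscr U$ and uniformly Lipschitz in $p$. Also $\vartheta,\sigma\in C^1([0,T])$ and $\sigma>0$.
\end{assumption}

In~\cite{GH}, $b$ and $\Sigma$ are also $C^{1,2}$ in $(s,p)$, with no uniform bound on the time derivative. We do not need this, and the coefficients of our examples are $C^\infty$. For $\alpha\in[0,1]$, call a control value $u$ \emph{$\alpha$-regular} if
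\[
\sup_{p\ge R,\ s\ne t}\frac{|\Sigma(s,p,u)-\Sigma(t,p,u)|}{p\,|s-t|^\alpha}<\infty .
\]
Every $u$ is $0$-regular. If $\Sigma$ does not depend on time, every $u$ is $1$-regular. The next two assumptions are used only where stated.

\begin{assumption}\label{as:bdry}
$\Sigma(s,R,u)\neq0$ for all $s$ and $u$.
\end{assumption}

\begin{assumption}\label{as:span}
There are $1$-regular controls $u_1,u_2,u_3$ such that the area of the triangle with vertices $(g(u_i),\Sigma(s,p,u_i)/p)$ has a positive lower bound independent of $(s,p)$.
\end{assumption}

For example, if $\Sigma=p\,\varsigma(u)$, then Assumption~\ref{as:span} holds unless $\varsigma$ is an affine function of $g$.

We use the coordinates
\[
y:=(\log(p/R),\log z,\theta)\in\D:=(0,\infty)\times\mathbb R\times(-H,H),
\]
and keep $p,z$ as names for $Re^{y_1},e^{y_2}$. The space-time generator is
\[
\A^u\varphi:=\partial_s\varphi+\mu^u\cdot D\varphi+\tfrac12\,e^u\cdot D^2\varphi\,e^u,
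\]
where
\[
e^u:=\Big(\frac{\Sigma}{p},\,-\frac{y_3+g(u)}{\varrho},\,\sigma\Big),\qquad
\mu^u:=\Big(\frac bp-\frac{(e_1^u)^2}{2},\,-\frac{(e_2^u)^2}{2},\,\vartheta\Big).
\]
These coefficients are bounded, continuous, uniformly Lipschitz in $y$, and independent of $y_2$. The HJB problem is
\begin{equation}\label{eq:HJB}
\max_{u\in\mathscr U}\big(-\A^u\W-\kappa\ell^\gamma z\big)=0\ \text{ in }(0,T)\times\D,\qquad \W=-pz\ \text{ on }\partial^*_T,
\end{equation}
where $\partial^*_T:=([0,T]\times\partial\D)\cup(\{T\}\times\D)$. A \emph{subsolution} is a continuous function on $[0,T]\times\overline\D$ satisfying both parts of \eqref{eq:HJB} with $\le$, the first in the viscosity sense. Supersolutions and solutions are defined accordingly.

\begin{remark}
Unlike~\cite{GH}, we impose nothing at $z=0$. Our examples extend continuously by zero to $z=0$ and attain the boundary data with equality. Their viscosity inequalities extend to $s=0$ by the usual penalization $\varepsilon/s$. Hence they satisfy every hypothesis of \cite[Theorem 5.1]{GH} except polynomial growth.
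\end{remark}

A \emph{gauge} is a positive nondecreasing function $h$ on $[0,\infty)$. We write $E_h(y):=\exp(|y|h(|y|))$. Constant gauges cover polynomial growth in $(p,z,\theta)$. The letters $C,c$ denote positive constants depending only on the constants of the model and of the assumptions in force. The letter $K$ denotes an arbitrary constant.

\subsection{A Reformulation and the Maximum Principle}

Put $\bar\kappa:=\kappa\mathscr L^\gamma$ and $v:=\bar\kappa(T-s)z-\W$. Since $\A^uz=0$, problem \eqref{eq:HJB} becomes
\begin{equation}\label{eq:v}
\FF v:=\max_u(\A^uv+f^u)=0,\qquad v=G\ \text{ on }\partial^*_T,
\end{equation}
where $f^u:=(\bar\kappa-\kappa\ell^\gamma)z$ and $G:=pz+\bar\kappa(T-s)z$. With $F:=pz$,
\[
F\le G\le CF,\qquad 0\le f^u\le CF,\qquad |\A^uF|+|\A^uG|\le CF .
\]
Let $\M w:=\max_u\A^uw$. For $\FF$, $\M$ and $\A^u$, a viscosity inequality ``$\ge$'' is tested from above and ``$\le$'' from below. Thus a subsolution $\W$ corresponds to $\FF v\le0$, and a supersolution to $\FF v\ge0$.

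We use Ishii's lemma in the following form. It is \cite[Theorem 8.3]{CIL} with time reversed; the equation supplies the bound on time derivatives required there.

\begin{lemma}\label{lem:ishii}
Let $v_1$ and $-v_2$ be upper semicontinuous, with $\FF v_1\ge0\ge\FF v_2$. Suppose that $v_1(s,y)-v_2(s,y')-\Psi(s,y,y')$ has an interior local maximum, near which $\Psi$ is $C^{1,2}$. For each $\varepsilon>0$ there are $(a_1,D_y\Psi,X_1)$ in the closed parabolic superjet of $v_1$ and $(a_2,-D_{y'}\Psi,X_2)$ in the closed parabolic subjet of $v_2$, at the maximum point, such that
\[
a_1-a_2=\partial_s\Psi,\qquad \operatorname{diag}(X_1,-X_2)\le D^2_{(y,y')}\Psi+\varepsilon I .
\]
\end{lemma}

\begin{lemma}\label{lem:mp}
\emph{(i)} If $v_1$ and $-v_2$ are upper semicontinuous and $\FF v_1\ge0\ge\FF v_2$, then $\M(v_1-v_2)\ge0$.

\emph{(ii)} Let $\GG\subset\D$ be bounded and open, let $w$ be upper semicontinuous on $[s,t]\times\overline\GG$, and let $\phi\in C^{1,2}$. Suppose that $\M w\ge-k\ge\M\phi$ for a constant $k$, and that $w\le\phi$ on the lateral and terminal boundary. Then $w\le\phi$ at times in $(s,t]$, and also at time $s$ if $w$ is continuous. The same holds with a single $\A^u$ in place of $\M$.
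\end{lemma}

\noindent\textbf{Proof:} Both parts are standard. For (i), let $v_1-v_2-\varphi$ have a strict local maximum, and apply Lemma~\ref{lem:ishii} with $\Psi=\varphi(s,y)+|y-y'|^2/(2\varepsilon)$. Take the control attaining the maximum for $v_1$, use it also for $v_2$, and subtract. The Lipschitz bounds give $\M\varphi\ge-K(|y-y'|^2/\varepsilon+|y-y'|+\varepsilon)$ at the maximum point. The right side tends to $0$ with $\varepsilon$.

For (ii), a positive maximum of $(w-\phi)(t',y)-\varepsilon/(t'-s)$ would give $-k\le-k-\varepsilon/(t'-s)^2$.\hfill$\Box$

\medskip
We record one computation for later use. If $\Lambda=\Lambda(s)$, then where $q>0$,
\begin{equation}\label{eq:cube}
\A^u(e^\Lambda q^3)=e^\Lambda q\,\big(\Lambda'q^2+3q\,\A^uq+3(e^u\cdot Dq)^2\big).
\end{equation}
For $B\ge0$ and $\beta>0$,
\begin{equation}\label{eq:quad}
\Lambda'q^2-Bq+\beta(1-q)\ge0\quad\text{whenever}\quad\Lambda'\ge(B+\beta)^2/(4\beta).
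\end{equation}

\section{The Comparison Principle}\label{sec:comp}

\begin{theorem}\label{thm:comp}
Let Assumption~\ref{as:coef} hold, and let some control value be $\alpha$-regular, $0\le\alpha\le1$. Let $\W_1$ be a subsolution and $\W_2$ a supersolution of \eqref{eq:HJB}. Suppose that $\W_1\le KE_{h_1}$ and $\W_2\ge-KE_{h_2}$ for gauges satisfying
\begin{equation}\label{eq:tests}
\int_1^\infty h_1(r)^{-\frac{1-\alpha}{1+\alpha}}\,dr=\infty,\qquad\int_1^\infty\frac{dr}{h_2(r)}=\infty .
\end{equation}
Then $\W_1\le\W_2$. If $\alpha=1$, no growth condition on $\W_1$ is needed.
\end{theorem}

\subsection{Proof of the Comparison Principle}

We first construct coordinates on which the noise has almost no effect.

\begin{lemma}\label{lem:integrals}
Let $u_0$ be $\alpha$-regular and let $0<\epsilon\le1$. There are $I_1,I_2\in C^{1,2}([0,T]\times\overline\D)$ such that
\[
|I_j-y_j|\le C,\qquad|e^{u_0}\cdot DI_j|\le C\epsilon^\alpha,\qquad|\A^{u_0}I_j|\le C\epsilon^{\alpha-1}.
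\]
\end{lemma}

\noindent\textbf{Proof:} The function $I_2:=y_2+(y_3^2/2+g(u_0)y_3)/(\varrho\sigma(s))$ has bounded derivatives, and $e^{u_0}\cdot DI_2=0$.

Next let $a(s,y_1):=e_1^{u_0}/\sigma$. Extend $a$ to $\mathbb R^2$ by nearest point projection, and mollify in both variables at scale $\epsilon$. The result $\tilde a$ satisfies
\[
|\tilde a|+|\partial_1\tilde a|\le C,\quad|a-\tilde a|\le C\epsilon^\alpha,\quad|\partial_s\tilde a|\le C\epsilon^{\alpha-1},\quad|\partial_1^2\tilde a|\le C\epsilon^{-1}.
\]
For fixed $s$, solve $Y'=\tilde a(s,Y)$ with $Y(0)=y_1$, and put $I_1:=Y(-y_3)$. Since $|y_3|\le H$, Gronwall's inequality gives
\[
|I_1-y_1|+|DI_1|\le C,\qquad|\partial_sI_1|\le C\epsilon^{\alpha-1},\qquad|\partial_1^2I_1|\le C\epsilon^{-1}.
\]
With $n:=(\tilde a,0,1)$ we have $n\cdot DI_1=0$. Differentiating, $D^2I_1\,n=-\partial_1I_1\,D\tilde a$ is bounded. As $I_1$ does not depend on $y_2$, we may replace $e^{u_0}$ by $\sigma(n+(a-\tilde a,0,0))$. Hence $|e^{u_0}\cdot DI_1|\le C\epsilon^\alpha$ and
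\[
|e^{u_0}\cdot D^2I_1\,e^{u_0}|\le C(1+\epsilon^{2\alpha-1})\le C\epsilon^{\alpha-1},
\]
which proves the lemma.\hfill$\Box$

\medskip
We treat two situations together, each with its own exponent $\iota$:
\begin{itemize}
\item[(a)] $\M w\ge0$, and $\iota:=1$;
\item[(b)] $\A^{u_0}w\ge0$ for an $\alpha$-regular $u_0$, and $\iota:=(1-\alpha)/(1+\alpha)$.
\end{itemize}

\begin{lemma}\label{lem:leak}
There are $c_0,r_*>0$ with the following property. Let $\GG\subset\D$ be open, let $\bar y\in\GG$, and let $w$ be upper semicontinuous on $Q:=[s,s+\eta]\times\overline{\GG\cap B_r(\bar y)}$. Suppose that (a) holds in the interior, or that (b) holds there and $r\ge r_*$. Suppose that $w\le w_0$ at time $s+\eta$ and on $\partial\GG$, for a constant $w_0\ge0$. If $\lambda\ge1$ and $\eta\le c_0r\lambda^{-\iota}$, then
\[
w(t,\bar y)\le w_0+6e^{-\lambda r/4}\sup_Qw^+
\]
for $s<t\le s+\eta$, and also for $t=s$ if $w$ is continuous.
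\end{lemma}

\noindent\textbf{Proof:} In case (a), take $I_j:=y_j$ for $j=1,2,3$. In case (b), take $I_1,I_2$ from Lemma~\ref{lem:integrals} with $\epsilon:=\lambda^{-1/(1+\alpha)}$. For the controls concerned,
\[
|\A^uI_j|+\lambda|e^u\cdot DI_j|^2\le C_0\lambda^\iota .
\]
If $r_*$ is large, then $\max_j|I_j-\bar y_j|$ is at least $r/2$ where $|y-\bar y|=r$, and at most $r/8$ at $\bar y$. The function
\[
\phi(t,y):=\sum_{j,\pm}\exp\Big(\lambda\big(\pm(I_j-\bar y_j)-r/2+C_0\lambda^\iota(s+\eta-t)\big)\Big)
\]
therefore satisfies $\A^u\phi\le0$ for these controls, and $\phi\ge1$ where $|y-\bar y|=r$. With $c_0:=1/(8C_0)$ we have $\phi(t,\bar y)\le6e^{-\lambda r/4}$. Now compare $w$ with $w_0+\phi\sup_Qw^+$ by Lemma~\ref{lem:mp}.\hfill$\Box$

\begin{proposition}\label{prop:PL}
Let $\GG\subset\D$ be open. Let $w$ be upper semicontinuous on $[s_*,T_*]\times\overline\GG$, satisfy (a) or (b) in the interior, and be nonpositive on the lateral and terminal boundary. If $w\le KE_h$ for a gauge with $\int_1^\infty h^{-\iota}\,dr=\infty$, then $w\le0$ at all times $s>s_*$.
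\end{proposition}

\noindent\textbf{Proof:} Let $S(r,t):=\sup\{w^+(t',y):t'\ge t,\ |y|\le r\}$. Fix $t_0>s_*$ and a large $r$, and put
\[
r_k:=2^kr,\qquad\lambda_k:=8h(2r_k)+4,\qquad t_{k+1}:=\big(t_k+\tfrac12c_0r_k\lambda_k^{-\iota}\big)\wedge T_* .
\]
Apply Lemma~\ref{lem:leak} to cylinders of radius $r_k$ that start slightly before $t_k$ and end at $t_{k+1}$. This gives
\[
S(r_k,t_k)\le S(r_{k+1},t_{k+1})+6Ke^{-r_k}.
\]
The integral condition implies $\sum r_k\lambda_k^{-\iota}=\infty$. So $t_k=T_*$ for some $k$, and then $S(r_k,t_k)=0$. Hence $S(r,t_0)\le6K\sum_ke^{-2^kr}$. Let $r\to\infty$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:comp}: Step 1.} Put $v_i:=\bar\kappa(T-s)z-\W_i$, and let $u_0$ be $\alpha$-regular. Since $\FF v_1\le0$ and $f^{u_0}\ge0$, the function $-v_1$ satisfies (b). It is nonpositive on $\partial_T^*$ and at most $KE_{h_1}$. By Proposition~\ref{prop:PL}, $v_1\ge0$. If $\alpha=1$, this holds for every subsolution, because every continuous function is below some $KE_h$ and the first test is then automatic.

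\medskip
\noindent\textbf{Step 2.} The function $w:=v_2-v_1$ satisfies (a) and is nonpositive on $\partial_T^*$. By Step 1, $w\le v_2\le K'E_{h_2+1}$. Proposition~\ref{prop:PL} gives $w\le0$.\hfill$\Box$

\subsection{Solutions of Polynomial Growth}

Let $d_1:=y_1$, $d_2:=H-y_3$ and $d_3:=H+y_3$ be the distances to the faces of $\D$. Under Assumption~\ref{as:bdry}, compactness gives a constant $c_b>0$ such that
\begin{equation}\label{eq:normal}
|e^u\cdot Dd_j|\ge c_b\quad\text{for all }u,\text{ wherever }d_j\le c_b .
\end{equation}

\begin{lemma}\label{lem:exist}
Let Assumption~\ref{as:bdry} hold, let $0<T_*\le T$, and let $0\le\varphi\in C_c^\infty((0,\infty)\times(-H,H))$. There is a unique continuous solution of $\FF v=0$ on $[0,T_*]\times\overline\D$ with $v=G+z\varphi(y_1,y_3)$ on $\partial^*_{T_*}$ and with $v/F$ bounded. It is nonnegative. The function $v/z$ does not depend on $y_2$, and is $1$-Lipschitz in $\varphi$ for the supremum norm. If $\varphi=0$, then $v\le CF$ with $C$ independent of $T_*$.
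\end{lemma}

\noindent\textbf{Proof:} Extend the coefficients to $s\in[-1,0]$ by their values at $s=0$. Put
\[
\omega_0:=Fe^{L(T_*-s)}(T_*-s),\qquad\omega_j:=BF\,(2d_j/r-d_j^2/r^2)\ \text{ on }\{d_j\le r\}.
\]
For $L$ large, $r$ small and $B\ge1$, \eqref{eq:normal} gives $\M\omega_j\le-F$ for $j=0,\dots,3$. Take $B$ so large that $\omega_j>\omega_0$ where $d_j=r$. Let $\omega$ be the minimum of those $\omega_j$ that are defined at the given point. Then $\omega$ is continuous and vanishes on the lateral and terminal boundary. Also $0\le\omega\le CF$ and $\M\omega\le-F$.

For large $K$, the functions $G+z\varphi\pm K\omega$ are therefore barriers for Perron's method~\cite[Section 4]{CIL}. That method gives a function between them whose upper and lower semicontinuous envelopes satisfy $\FF\ge0$ and $\FF\le0$. The envelopes coincide by Proposition~\ref{prop:PL}.

The same proposition gives uniqueness. It gives the remaining claims by comparison with $0$, with $e^{-a}v(s,y_1,y_2+a,y_3)$, and with $v+az$, for $a\in\mathbb R$.\hfill$\Box$

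\medskip
Write $v_*$ for the solution with $T_*=T$ and $\varphi=0$, and put $\W_*:=\bar\kappa(T-s)z-v_*$. This is the unique solution of \eqref{eq:HJB} with polynomial growth.

\subsection{Optimality of the Test for Subsolutions}

\begin{theorem}\label{thm:sharp}
Let $0\le\alpha<1$, and let $h$ be a gauge with $\int_1^\infty h^{-(1-\alpha)/(1+\alpha)}\,dr<\infty$. There are $C^\infty$ coefficients satisfying Assumptions~\ref{as:coef} and~\ref{as:bdry}, with every control $\alpha$-regular, and a subsolution $\W_1\le KE_h$ which equals $-pz$ on $\partial_T^*$ and exceeds $\W_*$ somewhere.
\end{theorem}

In particular, the bound $\W_1\le K\exp(|y|^m)$ suffices for comparison in all such models if and only if $m\le2/(1-\alpha)$.

\medskip
\noindent\textbf{Proof: Step 1.} We first construct the coefficients. Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Choose $a_0,\zeta_0\in C_c^\infty(0,1)$ and $\rho\in(0,H/2)$ with $|\zeta_0|\le H/2$ and
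\begin{equation}\label{eq:pulse}
\int_0^1\big(-a_0'\zeta_0-\rho|a_0'|\big)\,dt=1 .
\end{equation}
To do so, take $a_0\ne0$, let $\zeta_0$ be a small negative multiple of $a_0'$, take $\rho$ small, and then rescale $a_0$ alone.

Let $\iota:=(1-\alpha)/(1+\alpha)$. Since $\sum h(n)^{-\iota}<\infty$, there are $k_n\ge1$ with $k_n=o(h(n))$ and $\sum_{n\ge1}k_n^{-\iota}<T/2$. Put $\epsilon_n:=k_n^{-1/(1+\alpha)}$. Block $n$ consists of $\lceil\epsilon_n^{-\alpha}\rceil$ consecutive intervals of length $\epsilon_n$, which we call pulses. Its length is at most $2k_n^{-\iota}$. Place blocks $1,2,\dots$ end to end so that they accumulate at $T$, and call the remaining initial part of $[0,T)$ block $0$.

On block $0$ put $a=\zeta=0$. On a pulse $[t,t+\epsilon_n]$ of block $n$ put
\[
a(s):=\epsilon_n^\alpha\,a_0\Big(\frac{s-t}{\epsilon_n}\Big),\qquad\zeta(s):=\zeta_0\Big(\frac{s-t}{\epsilon_n}\Big).
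\]
Take $b=\vartheta=0$, $\sigma=1$, and
\[
\Sigma(s,p,u):=p\,\big[\chi(y_1)+a(s)\big(1-\chi(y_1-n)\big)\big]\quad\text{for $s$ in block }n,
\]
with $\Sigma:=p\chi(y_1)$ for $s\ge T$.

This function is smooth, because $a$ vanishes near the ends of each pulse and only finitely many blocks affect a bounded range of $p$. It is uniformly Lipschitz in $p$, and $\Sigma(s,R,u)=R$. The pulses of $a$ have disjoint supports and uniformly bounded $\alpha$-H\"older norms, so every control is $\alpha$-regular.

\medskip
\noindent\textbf{Step 2.} Define
\[
\pi(s):=\pi_0+\int_0^s\big(-a'\zeta-\rho|a'|-\tfrac12a^2\big)\,dt .
\]
By \eqref{eq:pulse}, the first two terms contribute $\epsilon_n^\alpha$ on each pulse of block $n$, and so at least $1$ on each block $n\ge1$. For large $\pi_0$ it follows that $\pi-H\|a\|_\infty\ge n+2$ throughout block $n$. Put
\[
J:=y_1-a(s)y_3-\pi(s),\qquad q:=1-\frac{(y_3-\zeta(s))^2}{\rho^2},\qquad\phi:=z\,e^{\Lambda(s)}q_+^3\,\big(1-\chi(J)\big),
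\]
where $\Lambda(s):=L\int_0^s(1+|\zeta'|^2)\,dt$ and $L$ is a large constant.

During block $n$ the support of $\phi$ lies in $\{y_1\ge n+2\}$, where $e_1^u=a$. There, for functions $\varphi$ of $(s,y_1,y_3)$,
\[
\A^u(z\varphi)=z\mathscr B^u\varphi,\qquad\mathscr B^u:=\partial_s-\tfrac12a^2\partial_1+e_2^uX+\tfrac12X^2,\qquad X:=a\partial_1+\partial_3 .
\]
We have $XJ=0$. Where $q\ge0$ we also have $\mathscr B^uJ=-a'(y_3-\zeta)+\rho|a'|\ge0$. Therefore
\[
\A^u\phi\ge z\big(1-\chi(J)\big)\,\mathscr B^u(e^\Lambda q_+^3).
\]
Now $(Xq)^2=4(1-q)/\rho^2$ and $|\mathscr B^uq|\le K(1+|\zeta'|)$. Formula \eqref{eq:cube} also holds for $\mathscr B^u$. So \eqref{eq:quad} gives $\A^u\phi\ge0$ for every $u$, once $L$ is large.

\medskip
\noindent\textbf{Step 3.} The function $\phi$ vanishes near $\partial\D$. On each bounded range of $y_1$ it vanishes for $s$ close to $T$. Hence it extends by zero to $s=T$, and $\W_1:=\W_*+\phi$ is a subsolution with the exact boundary values. It exceeds $\W_*$ wherever $\phi>0$.

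Block $j$ contributes at most $K\epsilon_j^{-1-\alpha}=Kk_j$ to $\int|\zeta'|^2\,dt$. Since $k_j=o(h(j))$, we get $\Lambda\le K+\frac12nh(n)$ on block $n$. Thus $\phi\le Kz\exp(\frac12y_1h(y_1))$. As $h(r)\to\infty$, this gives $\W_1\le KE_h$.\hfill$\Box$

\begin{remark}
The function $\W_1$ is only a subsolution. We do not claim that the first test in \eqref{eq:tests} is necessary for uniqueness among solutions. The second test is, by Theorem~\ref{thm:nonuniq}.
\end{remark}

\section{Uniqueness Without Growth Conditions}\label{sec:uniq}

\begin{theorem}\label{thm:uniq}
Let Assumptions~\ref{as:coef}, \ref{as:bdry} and~\ref{as:span} hold.
\begin{itemize}
\item[(i)] The function $\W_*$ is the only continuous viscosity solution of \eqref{eq:HJB}.
\item[(ii)] For every gauge with $\int_1^\infty dr/h<\infty$, there is a supersolution $\W_2\ge-KE_h$ which equals $-pz$ on $\partial_T^*$ and is smaller than $\W_*$ somewhere.
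\end{itemize}
\end{theorem}

Step 1 of the proof of Theorem~\ref{thm:comp} shows that every solution of \eqref{eq:v} is nonnegative. A Harnack inequality will turn this sign into a growth bound.

\subsection{A Harnack Inequality up to the Boundary}\label{sub:harnack}

We need the estimates in local form for Section~\ref{sec:nonuniq}. Fix $0\le s_*<T_*\le T$ and $l\in[2,\infty]$, and put $\D_l:=\D\cap\{y_1<l\}$. In this subsection Assumption~\ref{as:bdry} holds. Assumption~\ref{as:span}, including the time regularity of its three controls, is required only on $[s_*,T_*]\times\D_l$.

The determinant of $\mathsf E:=(e^{u_1},e^{u_2},e^{u_3})$ is $\pm2\sigma/\varrho$ times the area in that assumption. So on this set $\mathsf E$ is Lipschitz in $(s,y)$ and has a bounded inverse.

Let $v\ge0$ be a continuous solution of $\FF v=0$ on $[s_*,T_*]\times\overline\D$. Put $r_0:=\min(1,H)/2$ and
\begin{gather*}
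d(t,y):=\min\big(\operatorname{dist}(y,\partial\D),\sqrt{T_*-t}\,\big),\\
Q_r(t,y):=[t,(t+r^2)\wedge T_*]\times\big(\overline B_r(y)\cap\overline\D\big),\qquad S_r(t,y):=F(y)+\max_{Q_r(t,y)}v .
\end{gather*}
The constants below do not depend on $s_*$, $T_*$, $l$ or $v$.

\begin{lemma}\label{lem:osc}
There is $r_1\in(0,r_0/2]$ such that the following hold for $r\le r_1$.
\begin{itemize}
\item[(i)] If $d(t,y)\ge r$ and $y_1+r\le l$, then for $y'\in B_r(y)$,
\[
v(t,y)-v(t,y')\le C\,(|y-y'|/r)^{1/2}S_r(t,y).
\]
\item[(ii)] If $v=G$ on $Q_r(t,y)\cap\partial^*_{T_*}$, then $|v-G|(t,y)\le Cr^{-1}d(t,y)S_r(t,y)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof: Step 1.} We construct a test function. For $w\in\mathbb R^3$ put
\[
N(w):=\sum_{j=1}^3(w_j^2+\epsilon_0^2|w|^2)^{1/2},\qquad\psi:=N^{1/2}.
\]
If $|w|=1$, choose $i$ with $w_i^2\ge1/3$. The terms with $j\ne i$ have first and second $w_i$-derivatives bounded by $\epsilon_0$. Hence $|\partial_iN|\to1$ and $\partial_i^2N\to0$ as $\epsilon_0\to0$, uniformly in $w$. Fix $\epsilon_0$ small. By homogeneity, for $w\ne0$,
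\begin{equation}\label{eq:psi}
\psi\ge|w|^{1/2},\qquad|D^k\psi|\le C|w|^{1/2-k}\ \ (k=0,1,2),\qquad\min_i\partial_i^2\psi\le-c|w|^{-3/2}.
\end{equation}

\noindent\textbf{Step 2.} To prove (i), freeze $\mathsf E$ at $(t,y)$, put $r':=r/(1+\|\mathsf E\|)$, and define
\[
\tilde v(\tau,x):=v(t+r'^2\tau,\,y+r'\mathsf Ex)/S_r(t,y)\quad\text{on }[0,1]\times\overline B_1 .
\]
Then $0\le\tilde v\le1$, and $\tilde v$ solves an equation of the same form with bounded coefficients and source. Its diffusion vectors $\tilde e^u$ oscillate by at most $Cr$ in $x$. Moreover, $\tilde e^{u_i}$ stays within $Cr$ of the $i$th coordinate vector.

We claim that, for $L$ large and every $\varepsilon>0$,
\[
\tilde v(\tau,x)-\tilde v(\tau,x')\le L\psi(x-x')+2(|x|^2+|x'|^2+\tau)+\varepsilon/\tau .
\]
Part (i) follows on taking $x=0$ and letting $\varepsilon\to0$ and then $\tau\to0$.

If the claim fails, the difference of the two sides has a positive interior maximum. At that point $w:=x-x'$ satisfies $0<|w|\le L^{-2}$. Put $Z:=D^2\psi(w)$. Lemma~\ref{lem:ishii} gives $a_1-a_2\le2$ and
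\begin{equation}\label{eq:matrix}
n\cdot X_1n-n'\cdot X_2n'\le L(n-n')\cdot Z(n-n')+5(|n|^2+|n'|^2),\qquad n,n'\in\mathbb R^3 .
\end{equation}
Let $u$ attain the maximum in the equation at $x$, and let $i$ attain the minimum in \eqref{eq:psi}. Put $e:=\tilde e^u(\tau,x)$, $e':=\tilde e^u(\tau,x')$ and $e'':=\tilde e^{u_i}(\tau,x')$. With $\Pi:=C(1+L|w|^{-1/2})$, the viscosity inequalities give
\[
a_1+\tfrac12e\cdot X_1e\ge-\Pi,\qquad a_2+\tfrac12e'\cdot X_2e'\le\Pi,\qquad a_2+\tfrac12e''\cdot X_2e''\le\Pi .
\]
Subtract the last two from the first, with weights $1-\delta$ and $\delta$. Then apply \eqref{eq:matrix} to the pairs $(e,\sqrt{1-\delta}\,e')$ and $(0,\sqrt\delta\,e'')$. If $r\le\delta$, then $|e-\sqrt{1-\delta}\,e'|\le C\delta$, and we obtain
\[
-4\Pi-4\le e\cdot X_1e-(1-\delta)\,e'\cdot X_2e'-\delta\,e''\cdot X_2e''\le L|w|^{-3/2}(C\delta^2-c\delta)+C .
\]
Fix $\delta$ with $C\delta^2<c\delta$, and take $r_1\le\delta$. Then $L|w|^{-3/2}\le C(1+L|w|^{-1/2})$. For large $L$ this contradicts $|w|\le L^{-2}$.

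\medskip
\noindent\textbf{Step 3.} To prove (ii), we may assume that $d(t,y)<r$. If $d(t,y)=d_j(y)$, put
\[
\phi(t',y'):=r^{-2}\big(|y'-y|^2+t'-t+L(4rd_j(y')-d_j(y')^2)\big).
\]
If instead $d(t,y)=\sqrt{T_*-t}$, put $\phi(t',y'):=r^{-2}(|y'-y|^2+L(T_*-t'))$.

For $r_1$ small and $L$ large, \eqref{eq:normal} gives $\M\phi\le-1$ in $Q_r(t,y)$. Also $\phi\ge0$, and $\phi\ge1$ on the part of the lateral and terminal boundary of $Q_r(t,y)$ outside $\partial^*_{T_*}$. Since $\M(\pm(v-G))\ge-CF(y)$, Lemma~\ref{lem:mp} gives $|v-G|\le CS_r(t,y)\phi$. Finally, $\phi(t,y)\le4Ld(t,y)/r$.\hfill$\Box$

\begin{remark}
Part (i) depends on there being only one Brownian motion. The equation $\partial_sv+\max(\partial_1^2v,\,\partial_2^2v+\partial_3^2v)=0$ involves two, and its diffusion directions span $\mathbb R^3$. Every continuous superharmonic function of $(y_2,y_3)$ solves it, so it admits no interior modulus of continuity.
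\end{remark}

\begin{lemma}\label{lem:spread}
\emph{(i)} Let $\zeta(s)\in\mathbb R^3$ and $\rho(s)\in(0,1]$ be $C^1$, with $B_{\rho(s)}(\zeta(s))\subset\D_l$. Put $q:=1-|y-\zeta|^2/\rho^2$. There is a constant $C_*$ such that $\M(e^\Lambda q_+^3)\ge0$ whenever $\Lambda'=C_*(\rho^{-2}+|\zeta'|^2+|\rho'|^2)$.

\emph{(ii)} There is $\nu\ge1$ with the following property. Let $s_*\le s<t\le T_*$ and $r\le r_0/2$. Let $B_r(y)$ and $B_{r_0}(\bar y)$ lie in $\D_l$, with $|y-\bar y|\le H+6$. Then
\[
v(s,\bar y)\ge r^\nu e^{-C/(t-s)}\inf_{B_r(y)}v(t,\cdot).
\]
\end{lemma}

\noindent\textbf{Proof:} Where $q>0$ we have $|\A^uq|\le C(\rho^{-2}+(|\zeta'|+|\rho'|)/\rho)$. The bound on $\mathsf E^{-1}$ gives $\max_i(e^{u_i}\cdot Dq)^2\ge c(1-q)/\rho^2$. So (i) follows from \eqref{eq:cube} and \eqref{eq:quad}.

For (ii), put $\beta:=r_0^2/(4T)$. At time $t-\tau$ take
\[
\rho:=\sqrt{r^2+\beta\tau}+\beta'\tau,\qquad\zeta:=y+\frac{\rho-r}{r_0-r}(\bar y-y),
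\]
where $\beta'\in(0,r_0/(t-s)]$ is chosen so that $\rho=r_0$ at time $s$. These balls lie in $\D_l$ by convexity. Since $|\zeta'|\le C|\rho'|$,
\[
\Lambda(t)-\Lambda(s)\le C\int_0^{t-s}\Big(\frac1{r^2+\beta\tau}+\beta'^2\Big)d\tau\le\nu\log\frac1r+\frac C{t-s}.
\]
Now compare $v$ with $e^{\Lambda-\Lambda(t)}q_+^3\inf_{B_r(y)}v(t,\cdot)$, using $f^u\ge0$ and Lemma~\ref{lem:mp}.\hfill$\Box$

\begin{proposition}\label{prop:harnack}
Let $s_*\le s<t\le T_*$, and let $y\in\overline\D$ with $y_1\le l-1$. Let $B_{r_0}(\bar y)\subset\D_l$ and $|y-\bar y|\le H+5$. Suppose that $v=G$ at all points of $\partial^*_{T_*}$ in $[s_*,T_*]\times B_1(y)$. Then
\[
(v+F)(t,y)\le e^{C/(t-s)}(v+F)(s,\bar y).
\]
\end{proposition}

\noindent\textbf{Proof:} Put $B:=e^{L/(t-s)}(v+F)(s,\bar y)$, with $L$ a large constant. Let $t'\ge t$, $y'\in\overline\D$, $r\le r_1$ and $\overline B_r(y')\subset B_1(y)$. We claim that
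\begin{equation}\label{eq:double}
M:=v(t',y')>r^{-\nu}B\quad\Longrightarrow\quad\max_{Q_r(t',y')}v>2M .
\end{equation}
Suppose not. For large $L$ we have $M\ge2G(t',y')\ge2F(y')$, so $S_r(t',y')\le3M$. Lemma~\ref{lem:osc}(ii) gives $d(t',y')\ge cr$. Lemma~\ref{lem:osc}(i) then gives $v(t',\cdot)\ge M/2$ on a ball $B_{c'r}(y')\subset\D_l$. By Lemma~\ref{lem:spread}(ii),
\[
v(s,\bar y)\ge\tfrac12M(c'r)^\nu e^{-C/(t-s)}.
\]
For large $L$ this contradicts $M>r^{-\nu}B$, which proves \eqref{eq:double}.

Put $\rho_k:=c_22^{-k/\nu}$ for $k\ge0$, with $c_2\le r_1$ so small that $\sum\rho_k<1$. If $v(t,y)>c_2^{-\nu}B$, then repeated use of \eqref{eq:double} gives points of $[t,T_*]\times(B_1(y)\cap\overline\D)$ at which $v>\rho_k^{-\nu}B$, for every $k$. This is impossible because $v$ is continuous. So $v(t,y)\le c_2^{-\nu}B$. Since $F(y)\le CF(\bar y)$, the result follows.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:uniq}}

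\noindent\textbf{Step 1.} Let $v$ be any continuous solution of \eqref{eq:v}. Since $u_1$ is $1$-regular, $v\ge0$. Let $\bar y:=(1,0,0)$, $y\in\overline\D$ and $t>0$. Go from $\bar y$ to $(\max(y_1,1),y_2,0)$ along a segment in steps of length at most $1$, and then go to $y$. This takes $n\le C(1+|y|)$ steps. Give each step the time $t/n$ and apply Proposition~\ref{prop:harnack} with $l=\infty$. We obtain
\[
v(t,y)\le\exp\big(C(1+|y|)^2/t\big)\,(v+F)(0,\bar y).
\]
Thus on each $[s_*,T]$ with $s_*>0$, Proposition~\ref{prop:PL} applies to $\pm(v-v_*)$ with a gauge $h(r)=K(1+r)$. Hence $v=v_*$, which proves (i).

\medskip
\noindent\textbf{Step 2.} Divide $[0,T)$ into consecutive intervals of lengths $\delta_n$, $n\ge1$, with $1/\delta_n=o(h(n))$. In Lemma~\ref{lem:spread}(i), take $\rho=r_0$ and $\Lambda(0)=0$. Let $\zeta$ move in a $C^1$ way along the first axis, from $(n+1,0,0)$ to $(n+2,0,0)$ during the $n$th interval, at speed at most $2/\delta_n$.

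On that interval $\phi:=e^\Lambda q_+^3$ is supported in $\{y_1\ge n\}$, and $\Lambda\le K+nh(n)$. So $\phi\le KE_h$, and $\phi$ extends continuously by zero to $\partial_T^*$. For large $L$, the function $v_2:=\max(v_*,L\phi)$ exceeds $v_*$ somewhere. It satisfies $\FF v_2\ge0$ and equals $G$ on $\partial_T^*$. Then $\W_2:=\bar\kappa(T-s)z-v_2$ proves (ii).\hfill$\Box$

\section{Non-Uniqueness of the Viscosity Solution}\label{sec:nonuniq}

We now show that Assumption~\ref{as:span} cannot be dropped from Theorem~\ref{thm:uniq}, and that the second test in \eqref{eq:tests} is exact even among solutions. In the example, Assumption~\ref{as:span} holds behind a front which reaches infinity at time $T$.

\begin{theorem}\label{thm:nonuniq}
Let $h$ be a gauge with $\int_1^\infty dr/h<\infty$. There are $C^\infty$ coefficients satisfying Assumptions~\ref{as:coef} and~\ref{as:bdry}, with a $1$-regular control, for which \eqref{eq:HJB} has a continuum of viscosity solutions. Each of them satisfies $-KE_h\le\W\le\W_*$ for some $K$.
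\end{theorem}

\noindent\textbf{Proof: Step 1.} We first construct the coefficients. Let $\epsilon\in(0,1)$ be a small constant, to be fixed in Step 4. Choose $\delta_n>0$, $n\ge1$, with
\[
\sum\delta_n=T,\qquad\delta_n\le(1+\epsilon)\delta_{n+1},\qquad1/\delta_n=o(h(n)).
\]
For instance, take a positive summable sequence $a_k$ with $a_kh(k)\to\infty$, and normalize $\sum_{k\le n}a_k(1+\epsilon)^{k-n}$. Put $s_1:=0$, $s_{n+1}:=s_n+\delta_n$ and $\eta_n:=\epsilon\delta_n$.

Let $\pi$ be smooth and nondecreasing on $[0,T)$, with $\pi(0)=5$ and $\pi=5n+5$ on $[s_n+\eta_n/2,s_{n+1}]$. Set $\pi=\infty$ for $s\ge T$. With $\chi$ as in the proof of Theorem~\ref{thm:sharp}, take $b=\vartheta=0$, $\sigma=1$ and
\[
\Sigma(s,p,u):=p\,\big[\chi(y_1)+\xi\,\chi(y_1-\pi(s))\big].
\]
These coefficients are smooth and satisfy Assumptions~\ref{as:coef} and~\ref{as:bdry}. The control $(0,0,0)$ is $1$-regular.

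On the sets
\begin{equation}\label{eq:regions}
[s_n,T]\times\D_{5n}\qquad\text{and}\qquad[s_n+\eta_n/2,T]\times\D_{5n+5}
\end{equation}
the coefficients do not depend on time. There Assumption~\ref{as:span} holds with the controls $(0,0,0)$, $(\mathscr N,0,0)$ and $(0,0,\mathscr C)$. On the other hand,
\begin{equation}\label{eq:frozen}
e_1^u=\mu_1^u=0\quad\text{for }s\le s_n,\ y_1\ge5n+1 .
\end{equation}
The constants of Lemma~\ref{lem:leak} in case (a), of Lemma~\ref{lem:exist} with $\varphi=0$, and of Section~\ref{sub:harnack} on the sets \eqref{eq:regions} do not depend on $\pi$. So the constants $C$, $C_1$ and $c_1$ below do not depend on $\epsilon$, $n$, $N$ or $\beta$.

Let $y^n:=(5n-1,0,0)$. Fix $\varphi\in C_c^\infty((-1,1)\times(-H,H))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-r_0,r_0]^2$. For $N\ge2$ and $\beta\ge0$, let $v^N$ be the solution given by Lemma~\ref{lem:exist} with $T_*=s_N$ and data $G+\beta z\varphi(y_1-5N+1,y_3)$. Put
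\begin{gather*}
\|w\|_{s,l}:=\max\{|w(s,y)|:y\in\overline\D,\ y_1\le l,\ y_2=0\},\\
m_n:=(v^N+F)(s_n,y^n),\qquad M_n:=\|v^N-v_*\|_{s_n,5n+1}.
\end{gather*}

\noindent\textbf{Step 2.} Let $w$ be the difference of two of the functions $v_*,v^N,v^{N'}$, on their common time interval. Then $\M(\pm w)\ge0$, $w=0$ on $\partial\D$, and $w/z$ does not depend on $y_2$. We claim that
\begin{equation}\label{eq:mono}
\|w\|_{s,5n+1}\le\|w\|_{s_n,5n+1}\quad\text{for }s\le s_n .
\end{equation}
Given $\varepsilon>0$, choose a smooth $\Psi(y_1)$ equal to $\|w\|_{s_n,5n+1}+\varepsilon$ on $[0,5n+1]$, with $z\Psi\ge|w(s_n,\cdot)|$ everywhere. By \eqref{eq:frozen}, $\A^u(z\Psi)=0$ for $s\le s_n$. Proposition~\ref{prop:PL}, applied to $\pm w-z\Psi$, proves \eqref{eq:mono}.

Take $\epsilon\le c_0/T$, and apply Lemma~\ref{lem:leak} with $r=1$ and $\lambda=c_0/\eta_n$. On the balls involved, $z\le3$. Using \eqref{eq:mono} with $n+1$ in place of $n$, and writing $c_1:=c_0/4$, we get
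\begin{equation}\label{eq:step}
\|w\|_{s_n,5n+1}\le3\|w\|_{s_n+\eta_n,5n+2}+18e^{-c_1/\eta_n}\|w\|_{s_{n+1},5n+6}.
\end{equation}

\noindent\textbf{Step 3.} We show that there is $C_1$ such that, for $n<N$ and $s_n+\eta_n\le t\le s_N$,
\begin{equation}\label{eq:three}
m_{n+1}\le e^{C_1/\delta_n}m_n,\qquad3\|v^N-v_*\|_{t,5n+2}\le e^{C_1/\eta_n}m_n,\qquad M_N\le e^{C_1/\eta_N}m_N .
\end{equation}
Note that the data of $v^N$ equal $G$ where $y_1\le5N-2$.

For the first bound, apply Proposition~\ref{prop:harnack} in the first set of \eqref{eq:regions}, from $(s_n,y^n)$ to $(s_n+\delta_n/2,y^n)$. Then apply it in the second set, from there to $(s_{n+1},y^{n+1})$. If $n+1=N$, use Lemma~\ref{lem:spread}(ii) for this last step instead, noting that $v^N(s_N,\cdot)\ge cm_N$ on $B_{r_0/2}(y^N)$.

For the second bound, go in the same way from $(s_n,y^n)$ to $(s_n+\eta_n/2,y^n)$, and then to $(t,(5n+2,0,y_3))$. Since $v_*+G\le Czm_n$ for $y_1\le5n+2$, we obtain
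\[
|v^N-v_*|\le ze^{C/\eta_n}m_n
\]
on the section $y_1=5n+2$, for all the times $t$ in question. The same bound holds on $\partial\D$, and at time $s_N$ for $y_1\le5n+2$. Proposition~\ref{prop:PL} extends it to $[s_n+\eta_n,s_N]\times\D_{5n+2}$.

The third bound follows from $M_N\le\beta+CF(y^N)\le Cm_N$.

\medskip
\noindent\textbf{Step 4.} Put
\[
B_n:=2\exp\Big(\frac{C_1}{\eta_n}+\sum_{k<n}\frac{C_1}{\delta_k}\Big).
\]
By \eqref{eq:three}, $e^{C_1/\eta_n}m_n\le B_nm_1/2$. By the choice of $\delta_n$, $B_{n+1}/B_n\le e^{2C_1\epsilon/\eta_n}$. Since $\eta_n\le\epsilon T$, we can fix $\epsilon$ so small that
\begin{equation}\label{eq:contract}
18e^{-c_1/\eta_n}B_{n+1}\le B_n/2\quad\text{for all }n .
\end{equation}
Then \eqref{eq:step} and \eqref{eq:three} give $M_N\le B_Nm_1$ and
\[
\frac{M_n}{B_n}\le\frac{m_1}{2}+\frac{M_{n+1}}{2B_{n+1}}.
\]
By downward induction, $M_n\le B_nm_1$ for all $n\le N$. Now use \eqref{eq:mono} for times up to $s_{n+1}$, and the second bound in \eqref{eq:three} for later times. For $n<N$ this gives
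\begin{equation}\label{eq:global}
|v^N-v_*|\le z\,m_1(B_n+B_{n+1})\quad\text{on }[0,s_N]\times\{y_1\le5n+1\}.
\end{equation}

The number $v^N(0,y^1)$ is continuous in $\beta$. For $\beta=0$ it is at most a constant $A_0$ independent of $N$. It tends to infinity with $\beta$, by the first bound in \eqref{eq:three} and because $m_N\ge\beta$. Given any $A_1>A_0$, choose $\beta=\beta_N$ so that $v^N(0,y^1)=A_1$. Then $m_1=A_1+F(y^1)$ does not depend on $N$.

\medskip
\noindent\textbf{Step 5.} We let $N\to\infty$. By \eqref{eq:global} and Lemma~\ref{lem:osc}, the functions $v^N(s_n+\eta_n,\cdot)$, $N>n+1$, are bounded and equicontinuous on $\overline\D\cap\{y_1\le5n+2,\ y_2=0\}$. Pass to a subsequence along which they converge uniformly there, for every $n$. Along this subsequence put
\[
\Delta_n:=\limsup_{N,N'\to\infty}\|v^N-v^{N'}\|_{s_n,5n+1}\le2B_nm_1 .
\]
By \eqref{eq:step} and \eqref{eq:contract}, $\Delta_n/B_n\le\Delta_{n+1}/(2B_{n+1})$. Hence $\Delta_n=0$ for every $n$.

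By \eqref{eq:mono}, $v^N/z$ converges uniformly on each $[0,s_n]\times\{y_1\le5n+1\}$. By stability of viscosity solutions, the limit $v$ of $v^N$ is a continuous solution of $\FF v=0$ on $[0,T)\times\overline\D$. It equals $G$ on $\partial\D$, and $v(0,y^1)=A_1$.

Lemma~\ref{lem:osc}(ii) and \eqref{eq:global} give $|v^N-G|\le K\sqrt{s_N-s}$ on each bounded set, for all large $N$, with $K$ independent of $N$. So $v$ extends continuously to $s=T$ with the value $G$. Thus $\W:=\bar\kappa(T-s)z-v$ solves \eqref{eq:HJB}, and different values of $A_1$ give different solutions.

It remains to check the growth. We have $\log(B_n+B_{n+1})=o(nh(n+1))$. If $5n-4<y_1\le5n+1$ and $n\ge2$, then $n+1\le y_1$. Hence \eqref{eq:global} gives
\[
v\le CF+Kz\exp\big(\tfrac12y_1h(y_1)\big)\le K'E_h ,
\]
so $\W\ge-K'E_h$. Finally, $\W\le\W_*$ by Theorem~\ref{thm:comp} with $\alpha=1$.\hfill$\Box$

\end{document}
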